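\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Facially exposed duals of hyperbolicity cones are nice,\\
but need not be amenable}
\author{Claude}
\date{Autonomous unpublished manuscript}

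\begin{document}
\maketitle

\begin{abstract}
Hyperbolicity cones are amenable, hence nice and facially exposed, whereas
their duals may have none of these properties. We ask whether, for the duals,
the weakest of the three forces the other two. We show that the dual of a
hyperbolicity cone is facially exposed if and only if it is nice, and that this
happens exactly when every face satisfies a H\"olderian form of the amenability
inequality with exponent greater than $1/2$. The exponent can be taken to be $1$
if the dimension is at most four, or if the hyperbolic polynomial is a product
of linear and quadratic forms. In dimension five we construct spectrahedral
cones whose duals are nice but not amenable, with best exponents arbitrarily
close to $1/2$.
\end{abstract}

\section{Introduction}

Let $p$ be a real form of degree $d$ on $\R^n$ with $p(e)>0$. The roots of
$t\mapsto p(te-x)$ are the \emph{eigenvalues} of $x$, and $p$ is
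\emph{hyperbolic with respect to $e$} when they are real for every $x\in\R^n$.
The points without negative eigenvalues then form a closed convex cone
$\Lambda_+=\Lambda_+(p,e)$, the \emph{hyperbolicity cone}~\cite{Gar}. This paper
is about the faces of its dual
\[
 \Lambda_+^*=\{\psi\in\R^n : \ip{\psi}{x}\ge0\text{ for all }x\in\Lambda_+\}.
\]
In the \emph{spectrahedral} case, where
$\Lambda_+=\{x:\sum_i x_iA_i\succeq0\}$ and $\sum_i e_iA_i\succ0$, the dual is
the convex cone generated by the joint numerical range of $A_1,\dots,A_n$.

A face $\cF$ of a closed convex cone $\cC$ is \emph{exposed} if
$\cF=\cC\cap x^\perp$ for some $x\in\cC^*$. It is \emph{nice} if
$\cF^*=\cC^*+\cF^\perp$. For $0<\alpha\le1$, we call it
\emph{$\alpha$-amenable} if, for some $\kappa>0$,
\begin{equation}\label{eq:amenable}
 \dist(\psi,\cF)\le\kappa\,\dist(\psi,\cC)^{\alpha}\,\norm{\psi}^{1-\alpha}
 \quad\text{for all }\psi\in\lspan\cF .
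\end{equation}
This condition gets stronger as $\alpha$ increases. The case $\alpha=1$ is
Louren\c{c}o's \emph{amenability}~\cite{Lou}; error bounds for cones that lack it
are developed in~\cite{LLP}. A cone is facially exposed, nice, or amenable when
all its faces have the corresponding property, and
\[
 \text{amenable}\ \Longrightarrow\ \text{nice}\ \Longrightarrow\
 \text{facially exposed}
\]
by \cite[Proposition~13]{Lou} and \cite[Theorem~3]{Pat}. Pataki~\cite{Pat}
conjectured that the second implication can be reversed. Both converses turned
out to fail in dimension four~\cite{Ros,LRS22}.

Louren\c{c}o, Roshchina and Saunderson~\cite{LRS} proved that hyperbolicity cones
always have the strongest of these properties. Their duals need not have even
the weakest. For instance, the dual of the cone over a half-disc is the cone
over the convex hull of a disc and an exterior point. This raises the question
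of whether a non-exposed face is the only thing that can prevent $\Lambda_+^*$
from being nice, or from being amenable. For niceness the answer is yes, and it
has a quantitative form.

\begin{theorem}\label{thm:nice}
For every hyperbolicity cone $\Lambda_+$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda_+^*$ is facially exposed.
\item[(ii)] $\Lambda_+^*$ is nice.
\item[(iii)] Every face of $\Lambda_+^*$ is $\alpha$-amenable for some
$\alpha>1/2$.
\end{enumerate}
\end{theorem}

For amenability the answer depends on the dimension.

\begin{theorem}\label{thm:amenable}
Suppose that $n\le4$, or that $p$ is a product of real forms of degree at most
two. If $\Lambda_+^*$ is facially exposed, then it is amenable.
\end{theorem}

\begin{theorem}\label{thm:example}
For all integers $n\ge5$ and $k\ge1$, there is a spectrahedral cone in $\R^n$
whose dual is nice and has a face that is not $\alpha$-amenable for any
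$\alpha>\frac12+\frac1{4k}$. In particular, this dual is not amenable.
\end{theorem}

Thus the number $1/2$ in Theorem~\ref{thm:nice} and the dimension four in
Theorem~\ref{thm:amenable} are both sharp. Condition (iii) is special to this
class of cones. The cone over
$\{(s,t):s\ge-1,\ \max(s,0)^{3/2}\le t\le1\}$, for example, satisfies (iii) with
$\alpha=2/3$ and is not facially exposed.

The closest earlier results are the four-dimensional counterexamples
of~\cite{Ros,LRS22} and a sufficient condition for niceness due to
Pataki~\cite[Theorem~3]{Pat}. We have not seen the equivalence of (i) and (ii)
stated, but it follows quickly from Pataki's argument, the facial exposedness of
hyperbolicity cones~\cite{Ren}, and the hyperbolicity of their tangent
cones~\cite{ABG,SC}. The main work here lies in (iii) and in
Theorems~\ref{thm:amenable} and~\ref{thm:example}. A hyperbolicity cone that is
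not spectrahedral has recently been announced~\cite{OAI}, and we do not assume
that $\Lambda_+$ has a matrix description.

\paragraph{Outline}
Section~\ref{sec:prelim} restates \eqref{eq:amenable} as a lifting problem and
collects the facts about hyperbolic polynomials that we need.
Section~\ref{sec:faces} shows that the obstruction to lifting is a quadratic
polynomial, and deduces Theorem~\ref{thm:nice}.
Theorems~\ref{thm:amenable} and~\ref{thm:example} are proved in
Section~\ref{sec:amenable}. Section~\ref{sec:discussion} contains some
consequences and questions.

\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the operator norm. The letter $c$
denotes a positive constant that may change from line to line. We use three
standard facts from semialgebraic geometry~\cite{BCR}: quantifier elimination,
the existence of semialgebraic selections, and the expansion of a semialgebraic
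function of $s>0$ in a convergent Puiseux series near $0$.

\subsection{Convex analysis and error bounds}

Let $\cF$ be a face of a closed convex cone $\cC$. Write $\Pi$ for the orthogonal
projection onto $\lspan\cF$, and put $\cF^\vee=\cF^*\cap\lspan\cF$. This cone is
pointed, it contains $\Pi(\cC^*)$, and $\cF^*=\cF^\vee+\cF^\perp$.

A \emph{$\delta$-lift} of $u\in\cF^\vee$ is a point $y\in\cC^*$ with
$\norm{\Pi y-u}\le\delta$, and a \emph{lift} is a $0$-lift. So $\cF$ is nice
exactly when every $u\in\cF^\vee$ has a lift. Let $M_\cF(\delta)$ be the infimum
of the numbers $M\ge0$ such that every $u\in\cF^\vee$ with $\norm u\le1$ has a
$\delta$-lift of norm at most $M$. The next lemma is a H\"olderian variant of the
duality between linear regularity and Jameson's property (G) in~\cite{BBL}.

\begin{lemma}[Error bounds and lifts]\label{lem:lifts}\leavevmode
\begin{enumerate}
\item[(a)] For $0<\alpha<1$, the face $\cF$ is $\alpha$-amenable if and only if
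$M_\cF(\delta)=O(\delta^{1-1/\alpha})$ as $\delta\downarrow0$.
\item[(b)] If the unit vectors on the extreme rays of $\cF^\vee$ have lifts of
bounded norm, then $\cF$ is amenable. In particular, nice polyhedral faces are
amenable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the closed unit ball. For $\psi\in\lspan\cF$,
\[
 \dist(\psi,\cF)=\max_{u\in\cF^\vee\cap U}\ip{-\psi}{u},\qquad
 \dist(\psi,\cC)=\max_{y\in\cC^*\cap U}\ip{-\psi}{\Pi y}.
\]
Comparing support functions, we see that
$\cF^\vee\cap U\subseteq\delta\,\Pi(U)+M\,\Pi(\cC^*\cap U)$ if and only if
\begin{equation}\label{eq:linearized}
 \dist(\psi,\cF)\le\delta\norm\psi+M\dist(\psi,\cC)
 \quad\text{for all }\psi\in\lspan\cF .
\end{equation}
By the weighted arithmetic--geometric mean inequality, \eqref{eq:amenable}
implies \eqref{eq:linearized} with $M=\kappa^{1/\alpha}\delta^{1-1/\alpha}$.
Conversely, $M_\cF$ is nonincreasing and vanishes for $\delta\ge1$. A bound
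$M_\cF(\delta)\le c\,\delta^{1-1/\alpha}$ near zero therefore extends to all
$\delta>0$, and minimizing \eqref{eq:linearized} over $\delta$ gives
\eqref{eq:amenable}. This proves (a).

Since $\cF^\vee$ is pointed, each of its elements $u$ is a sum of vectors $u_i$
on extreme rays with $\sum_i\norm{u_i}\le c\norm u$. Under the hypothesis of (b),
it follows that \eqref{eq:linearized} holds with $\delta=0$ and some $M$.
\end{proof}

We also need the case of Sturm's error bound~\cite{Stu} in which strict
complementarity holds.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $\cT=\{v:\cA(v)\succeq0\}$, where $\cA$ is a linear map into the symmetric
matrices that takes a positive definite value. Suppose that $\cT^*$ is facially
exposed. Then for each $\phi\in\cT^*$ there is $c>0$ such that
\[
 \dist(u,\cT\cap\phi^\perp)\le c\sqrt{\ip{\phi}{u}}
 \quad\text{for all }u\in\cT\text{ with }\norm u\le1 .
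\]
\end{lemma}

\begin{proof}
The point $\phi$ is in the relative interior of a face of $\cT^*$. By hypothesis
this face has the form
$\cT^*\cap z^\perp=\cA^*(\{Z\succeq0:\cA(z)Z=0\})$ with $z\in\cT$. Linear maps
send relative interiors onto relative interiors, so $\phi=\cA^*(Z)$ for some
$Z\succeq0$ whose range is $\ker\cA(z)$.

Put $S=\{v:\cA(v)Z=0\}$ and $\cG=\cT\cap\phi^\perp=\cT\cap S$. A neighbourhood
of $z$ in $S$ lies in $\cG$, so $S=\lspan\cG$. For $u$ as in the statement,
\[
 \dist(u,S)^2\le c\tr(Z\cA(u)^2)\le c\tr(Z\cA(u))=c\ip\phi u .
\]
Let $u'$ be the projection of $u$ onto $S$. Amenability of
$\cT$~\cite[Theorem~1.1]{LRS} gives $\dist(u',\cG)\le c\norm{u-u'}$, and the
result follows.
\end{proof}

\subsection{Hyperbolic polynomials and tangent cones}\label{sec:hyp}

We normalize $p(e)=1$, and fix $c_0$ such that $c_0\norm v\,e+v\in\Lambda_+$ for
all $v$. The eigenvalues of $v$ are then at most $c_0\norm v$ in absolute value.
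We use the facial exposedness of hyperbolicity cones~\cite[Theorem~23]{Ren} and
the following theorem.

\begin{theorem}[Helton--Vinnikov~\cite{HV,LPR}]\label{thm:HV}
For any $x,v\in\R^n$ there are real symmetric $d\times d$ matrices $X,V$ such
that
\begin{equation}\label{eq:HV}
 p(\mu e+tx+sv)=\det(\mu I+tX+sV)\quad\text{for all }\mu,t,s .
\end{equation}
In particular, $\mu e+tx+sv$ and $\mu I+tX+sV$ have the same eigenvalues.
\end{theorem}

The exposed faces of $\Lambda_+^*$ are the sets
\[
 N_x=\Lambda_+^*\cap x^\perp,\qquad x\in\Lambda_+ .
\]
Fix $x\in\Lambda_+$, and let $m$ be the number of its zero eigenvalues. If $m=0$
then $N_x=\{0\}$, and if $m=d$ then $N_x=\Lambda_+^*$. These two faces are nice
and amenable, so we assume $0<m<d$. Let $\Delta$ be the diagonal matrix of the
positive eigenvalues of $x$. After an orthogonal change of basis, the matrices
in \eqref{eq:HV} take the form
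\[
 X=\begin{pmatrix}\Delta&0\\0&0\end{pmatrix},\qquad
 V=\begin{pmatrix}R&B\\B^T&A\end{pmatrix}.
\]
We call any symmetric $V$ that satisfies \eqref{eq:HV} with this $X$ a
\emph{representative} of $v$. It has $\norm V\le c_0\norm v$, but it need not be
unique or depend linearly on $v$.

Let $p_x(v)$ be the coefficient of $s^m$ in $p(x+sv)$. The form $p_x$ is the
\emph{localization} of $p$ at $x$. Its relation to the tangent cone in part (b)
below is known; see \cite{ABG} and \cite[Theorem~5.9]{SC}.

\begin{lemma}\label{lem:local}
Let $V$ be a representative of $v$.
\begin{enumerate}
\item[(a)] We have $v\in\Lambda_++\R x$ if and only if $A\succeq0$ and
$\ker A\subseteq\ker B$.
\item[(b)] The form $p_x$ is hyperbolic with respect to $e$, and its
hyperbolicity cone is $N_x^*$. Moreover, $v\in N_x^*$ if and only if
$A\succeq0$.
\item[(c)] The eigenvalues of $A$ depend only on the class of $v$ modulo
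$N_x^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Schur complement criterion for $V+tX\succeq0$ to hold for some
$t$. Expanding the determinant in \eqref{eq:HV} gives
\[
 p_x(v+\mu e)=\det\Delta\cdot\det(A+\mu I).
\]
So $p_x$ is hyperbolic, and its cone is described by $A\succeq0$. By (a), this
cone is the closure of $\Lambda_++\R x$, whose dual is $N_x$. This proves (b).

If $w\in N_x^\perp$, then both $w$ and $-w$ lie in the cone of $p_x$. Apply
Theorem~\ref{thm:HV} to $p_x/p_x(e)$ and the points $v,w$. The matrix of $w$ is
zero, so $p_x(v+w+\mu e)=p_x(v+\mu e)$, which gives (c).
\end{proof}

\section{Faces of duals of hyperbolicity cones}\label{sec:faces}

In this section we show that an exposed face of $\Lambda_+^*$ is nice precisely
when it satisfies \eqref{eq:amenable} with some exponent above $1/2$. In the
first two subsections, $\cF=N_x$ and the notation is that of
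Section~\ref{sec:hyp}. Note that $x\in\cF^\perp$.

\subsection{A quadratic obstruction to lifting}

For $v\in\cF^*$, choose a representative and let $B_0$ be the restriction of $B$
to $\ker A$. Define
\[
 \gamma(v)=\tr\bigl(B_0^T\Delta^{-1}B_0\bigr).
\]
By Lemma~\ref{lem:local}(a), $\gamma(v)=0$ if and only if
$v\in\Lambda_++\R x$. The following lemma lets us compare the representatives of
different points.

\begin{lemma}\label{lem:gamma}
The number $\gamma(v)$ does not depend on the representative. For each
$u\in\cF^\vee$, the restriction of $\gamma$ to $u+\cF^\perp$ is a polynomial of
degree at most two. Consequently, if $u$ has no lift, then $\gamma$ has a
positive lower bound on $u+\cF^\perp$.
\end{lemma}

\begin{proof}
Let $v\in u+\cF^\perp$ and $r=\dim\ker A$. We may assume that
$A=\diag(A_+,0)$ with $A_+\succ0$, and that $B=(B_+\ B_0)$. By
Lemma~\ref{lem:local}(c), both $r$ and $\det A_+$ depend only on $u$. If $r=0$,
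then $\gamma$ vanishes on $u+\cF^\perp$ and $u$ has a lift, so suppose that
$r>0$. We have
\[
 p(x+sv+s^2\mu e)=\det\begin{pmatrix}
 \Delta+sR+s^2\mu I&sB_+&sB_0\\
 sB_+^T&sA_++s^2\mu I&0\\
 sB_0^T&0&s^2\mu I\end{pmatrix}.
\]
Divide the second block row and column by $\sqrt s$, divide the third block row
and column by $s$, and let $s\downarrow0$. This gives
\[
 \lim_{s\downarrow0}s^{-m-r}p(x+sv+s^2\mu e)
 =\det\Delta\cdot\det A_+\cdot\det\bigl(\mu I-B_0^T\Delta^{-1}B_0\bigr).
\]
Hence $-\det\Delta\cdot\det A_+\cdot\gamma(v)$ is the coefficient of
$s^{m+r}\mu^{r-1}$ in $p(x+sv+s^2\mu e)$. So $\gamma$ is well defined, and is a
polynomial on $u+\cF^\perp$.

The bounds $0\le\gamma(v)\le c\norm v^2$ force its degree to be at most two. A
nonnegative polynomial of degree at most two attains its infimum. If that
infimum is zero, then $v+tx\in\Lambda_+$ for some $v\in u+\cF^\perp$ and some
$t$, and this point is a lift of $u$.
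\end{proof}

\subsection{Error bounds at exposed faces}

\begin{proposition}[Niceness and the exponent $1/2$]\label{prop:half}
Let $\cF$ be an exposed face of $\Lambda_+^*$. If $\cF$ is nice, then it is
$\alpha$-amenable for some $\alpha>1/2$. Otherwise it is $\alpha$-amenable
exactly for $\alpha\le1/2$.
\end{proposition}

\begin{proof}
Let $u\in\cF^\vee$, $v\in u+\cF^\perp$ and $\delta>0$. Taking a Schur complement
in $V+\delta I+tX$ shows that
\begin{equation}\label{eq:approx}
 y=v+\delta e+\norm{\Delta^{-1}}
 \bigl(c_0\norm v+\norm{B(A+\delta I)^{-1}B^T}\bigr)\,x
\end{equation}
belongs to $\Lambda_+$. It is therefore a $(\delta\norm e)$-lift of $u$. The
choice $v=u$ gives $M_\cF(\delta)=O(1/\delta)$, so $\cF$ is $1/2$-amenable by
Lemma~\ref{lem:lifts}.

Suppose that $\cF$ is nice. We claim that $M_\cF(\delta)=o(1/\delta)$. If not,
there are $\eta>0$, $\delta_i\downarrow0$ and $u_i\in\cF^\vee$ with
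$\norm{u_i}\le1$ such that every $(\delta_i\norm e)$-lift of $u_i$ has norm at
least $\eta/\delta_i$. We may assume that $u_i\to u$. Choose $w\in\cF^\perp$
with $u+w\in\Lambda_+$, and let $V_i$ be a representative of $v_i=u_i+w$. Since
$A_i\succeq0$, the matrices $P_i=\delta_i(A_i+\delta_iI)^{-1}$ satisfy
\[
 \norm{P_i}\le1\quad\text{and}\quad\norm{A_iP_i}\le\delta_i .
\]
Pass to a subsequence along which $V_i\to V$ and $P_i\to P$. Then $AP=0$. Taking
limits in \eqref{eq:HV} shows that $V$ represents $u+w$, so
$\ker A\subseteq\ker B$ and $BP=0$. Thus $B_iP_iB_i^T\to0$. The points $y_i$
obtained from $v_i$ and $\delta_i$ in \eqref{eq:approx} then satisfy
$\delta_i\norm{y_i}\to0$, a contradiction. This proves the claim.

The function $M_\cF$ is semialgebraic, so the claim improves to
$M_\cF(\delta)=O(\delta^{-\rho})$ for some $\rho\in(0,1)$. By
Lemma~\ref{lem:lifts}, $\cF$ is $\alpha$-amenable with
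$\alpha=1/(1+\rho)>1/2$.

Suppose instead that some unit vector $u\in\cF^\vee$ has no lift. By
Lemma~\ref{lem:gamma}, $\gamma\ge\gamma_0>0$ on $u+\cF^\perp$. Let $y$ be any
$\delta$-lift of $u$, and put $v=y+u-\Pi y\in u+\cF^\perp$. Since
$\norm{v-y}\le\delta$, we have $v+c_0\delta e\in\Lambda_+$, that is,
$V'=V+c_0\delta I\succeq0$. For a unit vector $\zeta\in\ker A$, put
$\hat\zeta=(0,\zeta)$. Then
\[
 \norm{B\zeta}^2\le\norm{V'\hat\zeta}^2
 \le\norm{V'}\;\hat\zeta^TV'\hat\zeta
 \le c_0^2\,\delta\,(\norm y+2\delta).
\]
It follows that $\gamma_0\le\gamma(v)\le c\,\delta(\norm y+2\delta)$. Hence
$M_\cF(\delta)\ge c/\delta$ for small $\delta$, and Lemma~\ref{lem:lifts}
excludes every $\alpha>1/2$.
\end{proof}

\subsection{Facial exposedness and niceness}

\begin{proof}[Proof of Theorem~\ref{thm:nice}]
Assume (i), and let $\cF=N_x$ be a face other than $\{0\}$ and $\Lambda_+^*$. We
follow the argument of~\cite[Theorem~3]{Pat}. Let $u$ generate an extreme ray of
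$\cF^\vee$, and put $\cG=\cF\cap u^\perp$, a proper face of $\cF$. By
Lemma~\ref{lem:local}, $\cF^*$ is a hyperbolicity cone, so its face
$\R_+u+\cF^\perp$ is exposed. This means that
\[
 \cF^*\cap\cG^\perp=\R_+u+\cF^\perp .
\]
By (i), $\cG=N_y$ for some $y\in\Lambda_+$. Then $y\in\cF^*\cap\cG^\perp$ and
$y\notin\cF^\perp$, so a positive multiple of $y$ is a lift of $u$. Since
$\cF^\vee$ is generated by its extreme rays, $\cF$ is nice. This proves (ii),
and Proposition~\ref{prop:half} gives (iii).

Now assume (ii) or (iii). In either case every exposed face is nice, by
Proposition~\ref{prop:half}. Given a face $\cG$, let $\cF=N_x$ be the smallest
exposed face containing it. If $\cG\ne\cF$, then some nonzero $u\in\cF^\vee$
vanishes on $\cG$. For a lift $y$ of $u$, we obtain
$\cG\subseteq N_{x+y}\subsetneq\cF$, a contradiction. So (i) holds.
\end{proof}

\section{Amenability of duals of hyperbolicity cones}\label{sec:amenable}

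The two cases of Theorem~\ref{thm:amenable} are proved in
Sections~\ref{sec:quadratic} and~\ref{sec:four}. In both, $\Lambda_+^*$ is
facially exposed and $\cF=N_x$ is a face other than $\{0\}$ and $\Lambda_+^*$.
By Theorem~\ref{thm:nice}, $\cF$ is nice. It is also a facially exposed cone in
its own right, so Lemma~\ref{lem:growth} applies to $\cT=\cF^*$ whenever this
cone is spectrahedral.

\subsection{Linear and quadratic factors}\label{sec:quadratic}

\begin{proof}[Proof of Theorem~\ref{thm:amenable} for factors of degree at most two]
In suitable coordinates, the cone of a hyperbolic form of degree one or two is
given by an inequality $v_0\ge\norm{(v_1,\dots,v_j)}$ with $j\ge0$, and so it is
spectrahedral. The localization $p_x$ is again a product of such forms. Hence
$\cF^*$ is spectrahedral.

Consider the cone of one factor of $p$. If $x$ lies in its interior or in its
lineality space, then it contains $v+tx$ whenever $v\in\cF^*$ and
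$t\ge c\norm v$. The cones of the remaining factors can be written as
\[
 \{v:\ \ell_i(v)\ge0,\ \ \phi_i(v)\ge0,\ \
 \ell_i(v)\phi_i(v)\ge\norm{E_iv}^2\},\qquad i=1,\dots,r,
\]
where $\ell_i,\phi_i,E_i$ are linear, $\ell_i(x)=1$, $\phi_i(x)=0$ and $E_ix=0$.
Each $\phi_i$ belongs to $\cF$, so it vanishes on $\cF^\perp$. It is enough to
find, for every unit vector $u\in\cF^\vee$, a point $v\in u+\cF^\perp$ with
\begin{equation}\label{eq:soc}
 \norm v\le c\quad\text{and}\quad
 \norm{E_iv}\le c\sqrt{\phi_i(u)}\quad(i=1,\dots,r).
\end{equation}
Indeed, $v+tx$ is then a lift of $u$ for some $t$ independent of $u$, and
Lemma~\ref{lem:lifts}(b) applies. If $r=0$, take $v=u$.

Otherwise, order the factors so that $\phi_1(u)\le\dots\le\phi_r(u)$. There are
finitely many orderings, so the constants below can be chosen independently of
$u$. Write $E_{\le j}=(E_1,\dots,E_j)$. Suppose that $g\in\cF^*$ and
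$(\phi_1+\dots+\phi_j)(g)=0$. Niceness gives $y\in\Lambda_+\cap(g+\cF^\perp)$,
and necessarily $E_{\le j}y=0$. Thus $E_{\le j}g\in E_{\le j}(\cF^\perp)$.
Applying Lemma~\ref{lem:growth} to $\phi_1+\dots+\phi_j$, we obtain
$z_j\in u+\cF^\perp$ with
\[
 \norm{E_{\le j}z_j}\le c\sqrt{\phi_j(u)} .
\]

We now construct $v_j\in u+\cF^\perp$ with
$\norm{E_iv_j}\le c\sqrt{\phi_i(u)}$ for all $i\le j$, starting from $v_1=z_1$.
Given $v_{j-1}$, let $w\in\cF^\perp$ be the solution of least norm to
\[
 E_{\le j-1}w=E_{\le j-1}(v_{j-1}-z_j).
\]
Then $\norm w\le c\sqrt{\phi_j(u)}$, and $v_j=z_j+w$ has the required property.
Finally, let $w\in\cF^\perp$ be the solution of least norm to
$E_{\le r}w=E_{\le r}(v_r-u)$. The point $v=u+w$ satisfies \eqref{eq:soc}.
\end{proof}

\subsection{Dimension four}\label{sec:four}

In dimension four, a failure of amenability will produce a one-parameter family
of hyperplanes that touch $\Lambda_+$ in more than a ray. Hyperbolicity restricts
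such families, essentially because the real branches of a hyperbolic plane curve
have no cusps. We give a direct proof of what is needed.

\begin{lemma}\label{lem:arc}
Let $n=4$, and let $\phi(s)$ be a nonconstant convergent power series with
coefficients in $\R^4$. Suppose that, for all small $s>0$,
\[
 \phi(s)\in\Lambda_+^*,\qquad\ip{\phi(s)}{e}=1,\qquad
 \dim\bigl(\Lambda_+\cap\phi(s)^\perp\bigr)\ge2 .
\]
Let $H$ be the space of functions $h_v(s)=\ip{\phi(s)}{v}$ with $v\in\R^4$. Then
$\dim H\le3$. Moreover, if two functions in $H$ vanish at $0$ to finite orders
$j$ and $l$, where $1\le j<l$, then $l\le2j$.
\end{lemma}

\begin{proof}
Extend the inner product bilinearly to $\mathbb C^4$, and work in a small disc
about $0$ on which $\phi'(s)\ne0$ for $s\ne0$. For such $s$ the vectors $\phi(s)$
and $\phi'(s)$ are independent, because $\ip{\phi}{e}=1$ and
$\ip{\phi'}{e}=0$.

Let $s>0$ and $z\in\Lambda_+\cap\phi(s)^\perp$. Then $h_z$ has a local minimum at
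$s$, so $\ip{\phi'(s)}{z}=0$. Hence the face $\Lambda_+\cap\phi(s)^\perp$ spans
the plane $\{\phi(s),\phi'(s)\}^\perp$, and $p$ vanishes on this plane. The plane
consists of the cross products $\phi(s)\times\phi'(s)\times\eta$ with
$\eta\in\R^4$. By analytic continuation, the identity
$p(\phi(s)\times\phi'(s)\times\eta)=0$ also holds for complex $s$ and $\eta$.

If $s\ne0$ is a complex critical point of $h_v$, then $v-h_v(s)e$ is annihilated
by $\phi(s)$ and $\phi'(s)$. So $h_v(s)$ is an eigenvalue of $v$. Therefore
\begin{equation}\label{eq:critical}
 h\in H,\quad s\ne0,\quad h'(s)=0\qquad\Longrightarrow\qquad h(s)\in\R .
\end{equation}

Suppose that $\xi,h\in H$ vanish to orders $1\le j<l$ at a real point $s_0$ of
the disc. We claim that $l-j$ divides $l$. Put $\sigma=s-s_0$, and scale both
functions to have leading coefficient $1$. Then
\[
 \mu(s):=\frac{h'(s)}{\xi'(s)}=\frac lj\,\sigma^{l-j}\bigl(1+O(\sigma)\bigr)
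\]
is the $(l-j)$th power of a local holomorphic coordinate with positive derivative
at $s_0$. So there are points $s\to s_0$, with $\arg\sigma\to\pi/(l-j)$, at which
$\mu(s)$ is real. Each of them is a critical point of $h-\mu(s)\xi\in H$. By
\eqref{eq:critical},
\[
 h(s)-\mu(s)\xi(s)=\Bigl(1-\frac lj\Bigr)\sigma^l\bigl(1+O(\sigma)\bigr)
\]
is real at these points. In the limit, $l\pi/(l-j)$ is a multiple of $\pi$, as
claimed.

With $s_0=0$, the claim gives $l-j\le l/2$, that is, $l\le2j$. If $\dim H=4$,
then the Wronskian of a basis is nonzero at some real $s_0$. The orders $j=1$ and
$l=3$ both occur there, which contradicts the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amenable} for $n\le4$]
Faces of dimension at most two are polyhedral, and are covered by
Lemma~\ref{lem:lifts}(b). So suppose that $\dim\cF=3$ and
$\dim\Lambda_+^*=n=4$. Then $\Lambda_+$ is pointed and $\cF^\perp=\R x$. The form
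$p_x$ depends on only three variables, so $\cF^*$ is spectrahedral by
Theorem~\ref{thm:HV}. Since $\cF$ is nice, we have $\cF^*=\Lambda_++\R x$, and
\[
 f(u)=\min\{t:u+tx\in\Lambda_+\}
\]
is finite on $\cF^\vee$. By Lemma~\ref{lem:lifts}(b), it suffices to bound $f$
from above on the unit vectors that generate extreme rays of $\cF^\vee$.

Let $u$ be such a vector and put $y=u+f(u)x$. The face
$\Lambda_+\cap\Pi^{-1}(\R_+u)$ equals $\R_+x+\R_+y$, so $\R_+y$ is an extreme ray
of $\Lambda_+$. This ray is exposed, so $N_y\not\subseteq x^\perp$. Choose $\phi$
on an extreme ray of $N_y$ with $\ip\phi x>0$ and $\ip\phi e=1$. The cone $N_y$
is larger than $\R_+\phi$, since it contains the nonzero cone
$N_{x+y}\subseteq x^\perp$. On the other hand, $\Lambda_+^*$ is facially exposed,
so $\R_+\phi=N_z$ for some $z\in\Lambda_+$. This $z$ cannot be a multiple of $y$.
We conclude that
\begin{equation}\label{eq:phi}
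 \dim(\Lambda_+\cap\phi^\perp)\ge2,\qquad\ip\phi x>0,\qquad
 \ip\phi u=-f(u)\ip\phi x .
\end{equation}

Suppose that $f$ is not bounded above on these vectors. Then we can select
$u(s)$ and $\phi(s)$ as above, semialgebraically in $s>0$, with
$f(u(s))\to\infty$ as $s\downarrow0$. The normalization $\ip\phi e=1$ keeps
$\phi(s)$ bounded. After replacing $s$ by a power of $s$, we may assume that
$\phi(s)$ is a convergent power series.

By \eqref{eq:phi}, $h(s)=\ip{\phi(s)}{x}$ is positive for small $s>0$ and tends
to zero. Let $l$ be its order at $0$. Then $\phi_0=\phi(0)$ lies in $\cF$, and
Lemma~\ref{lem:arc} applies. Furthermore,
\[
 \norm{\phi(s)-\phi_0}\ge\ip{\phi_0-\phi(s)}{u(s)}\ge f(u(s))\,h(s).
\]
So some coordinate of $\phi(s)-\phi_0$ has order $j$ with $1\le j<l$. Let
$\xi\in H$ be this coordinate, with its sign chosen so that $\xi(s)>0$ for small
$s>0$. By Lemma~\ref{lem:arc}, the functions $1,\xi,h$ form a basis of $H$, and
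$\xi^2=O(h)$. Write
\[
 \phi(s)=\phi_0+\xi(s)\phi_1+h(s)\phi_2 .
\]
Pairing with $x$ shows that $\ip{\phi_1}{x}=0$. For
$z\in\Lambda_+\cap\phi_0^\perp$ we have
$\ip{\phi_1}{z}=\lim_{s\downarrow0}\ip{\phi(s)}{z}/\xi(s)\ge0$. Thus $\phi_1$ is
nonnegative on
$\cF^*\cap\phi_0^\perp=(\Lambda_+\cap\phi_0^\perp)+\R x$.

Lemma~\ref{lem:growth} now gives $\ip{\phi_1}{u}\ge-c_1\sqrt{\ip{\phi_0}{u}}$ for
some $c_1>0$ and all unit vectors $u\in\cF^*$. For these vectors,
\[
 \ip{\phi(s)}{u}
 \ge\ip{\phi_0}{u}-c_1\xi\sqrt{\ip{\phi_0}{u}}-\norm{\phi_2}h
 \ge-\tfrac14c_1^2\xi^2-\norm{\phi_2}h\ge-c\,h .
\]
Taking $u=u(s)$ and using \eqref{eq:phi} gives $f(u(s))\le c$, a contradiction.
\end{proof}

\subsection{Examples in dimension five}

The construction starts from a four-dimensional spectrahedral cone that is smooth
and strictly convex, but whose curvature is not bounded away from zero. Fix
$k\ge1$. Let $J$ be the adjacency matrix of the path with vertices
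$0,1,\dots,k$, and let $\varepsilon_0,\dots,\varepsilon_k$ be the standard basis
of $\R^{k+1}$. For $q\in\R^3$ and $b\in\R$, put
\[
 L(q,b)=\begin{pmatrix}
 q_1I-q_2J&q_3\varepsilon_0&b\,\varepsilon_k\\
 q_3\varepsilon_0^T&q_2&0\\
 b\,\varepsilon_k^T&0&q_2\end{pmatrix},
\]
and define
\[
 \cT=\{(q,b):L(q,b)\succeq0\},\qquad\cD=\{q:(q,0)\in\cT\},\qquad a=(1,0,0).
\]
The map $L$ is injective, and it is positive definite at $((3,1,0),0)$. So $\cT$
is pointed and its interior meets the hyperplane $b=0$.

\begin{lemma}\label{lem:round}
Every nonzero proper face of $\cT$ is a ray, and $\cT$ has only one supporting
hyperplane at each nonzero boundary point.
\end{lemma}

\begin{proof}
We have $q_2\ge0$ on $\cT$, with equality only on the ray $\R_+(a,0)$. The
section $q_2=1$ is the epigraph $q_1\ge g(q_3,b)$ of the function
\[
 g(q_3,b)=\lambda_{\max}\bigl(J+q_3^2\varepsilon_0\varepsilon_0^T
 +b^2\varepsilon_k\varepsilon_k^T\bigr).
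\]
By the Perron--Frobenius theorem, this eigenvalue is simple and has a positive
unit eigenvector $\zeta$. So $g$ is differentiable. At each point it is touched
from below by the strictly convex quadratic
$\zeta^TJ\zeta+\zeta_0^2q_3^2+\zeta_k^2b^2$, so it is also strictly convex. This
proves everything except uniqueness of the supporting hyperplane at $(a,0)$. A
supporting functional there does not involve $q_1$, and is nonnegative whenever
$q_2=1$. It is therefore a multiple of $q_2$.
\end{proof}

The cone $\cT$ is invariant under $b\mapsto-b$, so $\cD$ is also its projection
onto the $q$-coordinates. By Lemma~\ref{lem:round}, each nonzero
$q\in\partial\cD$ has a supporting functional $\nu_q\in\cD^*$ that is unique up
to scaling, and $(\nu_q,0)$ exposes the ray $\R_+(q,0)$ of $\cT$. Together with
pointedness, this gives
\begin{equation}\label{eq:equator}
 (q,b)\in\cT,\quad q\in\partial\cD\qquad\Longrightarrow\qquad b=0 .
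\end{equation}
For $q\in\partial\cD\setminus\R_+a$ we can, and do, normalize
$\ip{\nu_q}{a}=1$.

We now add a fifth variable $t$. Let
\begin{equation}\label{eq:K}
 \cK=\Bigl\{(\bar q+ra,\,b,\,t):\ \bar q\in\cD,\
 \begin{pmatrix}r&b\\b&t\end{pmatrix}\succeq0\Bigr\},\qquad
 \Lambda_+=(\cT\times\R)\cap\cK .
\end{equation}
A point $(q,b,t)$ lies in $\cK$ if and only if either $t>0$ and
$q-(b^2/t)a\in\cD$, or $t=b=0$ and $q\in\cD$. Since $P=L(a,0)$ is an orthogonal
projection, this condition is equivalent to
\[
 \begin{pmatrix}L(q,0)&bP\\bP&tI\end{pmatrix}\succeq0 .
\]
Both this matrix and $L(q,b)$ are positive definite at $e=((3,1,0),0,1)$. Thus
$\Lambda_+$ is a pointed spectrahedral cone in $\R^5$, and
$\Lambda_+^*=(\cT^*\times\{0\})+\cK^*$, where
\[
 \cK^*=\Bigl\{(\nu,2\beta,\omega):\ \nu\in\cD^*,\
 \begin{pmatrix}\ip\nu a&\beta\\\beta&\omega\end{pmatrix}\succeq0\Bigr\}.
\]
In particular, for $z\in\Lambda_+$,
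\begin{equation}\label{eq:sum}
 N_z=\bigl((\cT^*\times\{0\})\cap z^\perp\bigr)+\bigl(\cK^*\cap z^\perp\bigr).
\end{equation}
The face of interest is $\cF=N_x=\cT^*\times\{0\}$, where $x$ is the point with
$q=0$, $b=0$ and $t=1$. Every $(q,b)\in\cT$ has a lift $(q,b,t)\in\Lambda_+$: take
$t$ large if $q\in\interior\cD$, and use \eqref{eq:equator} otherwise.

\begin{proposition}\label{prop:exposed}
The dual of the cone $\Lambda_+$ in \eqref{eq:K} is facially exposed.
\end{proposition}

\begin{proof}
We first exhibit three families of exposed rays.
\begin{enumerate}
\item Let $\psi\ne0$ support $\cT$ at a nonzero boundary point, and let $z$ be a
lift of that point. By Lemma~\ref{lem:round}, $N_{z+x}=\R_+(\psi,0)$.

\item Let $\phi_\infty$ be the functional $(q,b,t)\mapsto t$. If
$q\in\interior\cD$, then $(q,0)\in\interior\cT$, and \eqref{eq:sum} gives
$N_{(q,0,0)}=\R_+\phi_\infty$.

\item For $\bar q\in\partial\cD\setminus\R_+a$ and $\theta\in\R$, let
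$\phi_{\bar q,\theta}=(\nu_{\bar q},-2\theta,\theta^2)$. The case $\theta=0$
belongs to the first family. For $\theta\ne0$ and $s>0$, consider
\[
 z=(\bar q+s\theta^2a,\ s\theta,\ s)\in\cK .
\]
Up to scaling, the only supporting functional of $\cT$ at $(\bar q,0)$ is
$(\nu_{\bar q},0)$, and it is positive on $(\theta^2a,\theta)$. Hence
$z\in(\interior\cT)\times\R$ for small $s$. For such $s$, \eqref{eq:sum} gives
$N_z=\cK^*\cap z^\perp=\R_+\phi_{\bar q,\theta}$.
\end{enumerate}

Every proper face of $\Lambda_+^*$ is a face of $N_z$ for some nonzero
$z=(q,b,t)\in\Lambda_+$. It remains to check that the nonzero proper faces of
each such $N_z$ are among the rays just listed. If $q\in\partial\cD$, then
$z=(q,0,0)+tx$ by \eqref{eq:equator}, and there are three cases.
\begin{itemize}
\item If $q=0$, then $N_z=\cT^*\times\{0\}$. By Lemma~\ref{lem:round}, its
nonzero proper faces belong to the first family.

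\item If $q$ is a positive multiple of $a$, then $N_z$ is a face of
$N_{(a,0,0)}$, which is generated by $(\nu_a,0,0)$ and $\phi_\infty$.

\item If $q\notin\R_+a$, then $N_z$ is a face of
\[
 N_{(q,0,0)}=\Bigl\{(\rho\nu_q,2\beta,\omega):
 \begin{pmatrix}\rho&\beta\\\beta&\omega\end{pmatrix}\succeq0\Bigr\}.
\]
The nonzero proper faces of this cone are the rays through $\phi_{q,\theta}$ and
$\phi_\infty$.
\end{itemize}

Finally, let $q\in\interior\cD$. The first summand in \eqref{eq:sum} is zero or a
ray of the first family. Write $q=\bar q+ra$ as in \eqref{eq:K}. If
$\bar q\in\interior\cD$, the second summand is contained in $\R_+\phi_\infty$.
Otherwise $\bar q\in\partial\cD\setminus\R_+a$ and $r>0$, and the second summand
is a proper face of $N_{(\bar q,0,0)}$. In either case $N_z$ is generated by at
most two of the listed rays, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
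It is enough to treat $n=5$, since we can then take a product with
$\R_+^{n-5}$. By Proposition~\ref{prop:exposed} and Theorem~\ref{thm:nice},
$\Lambda_+^*$ is nice. We bound $M_\cF$ from below.

For small $s>0$, put
\[
 \lambda_s(\rho)=\lambda_{\max}\bigl(s^2J+\varepsilon_0\varepsilon_0^T
 +\rho\,\varepsilon_k\varepsilon_k^T\bigr),\qquad
 u_s=\bigl((\lambda_s(\tfrac14),\,s^2,\,s),\ s/2\bigr).
\]
Then $u_s\in\cT$ and $1\le\norm{u_s}\le2$. Let $\zeta$ be the positive unit
eigenvector for $\lambda_s(\frac14)$, and set $\zeta_{k+1}=0$. Since
$\lambda_s(\frac14)\ge1$, the eigenvalue equation gives
\[
 \tfrac34\zeta_i\le s^2(\zeta_{i-1}+\zeta_{i+1})\qquad(1\le i\le k).
\]
Downward induction on $i$ yields $\zeta_i\le2s^2\zeta_{i-1}$, and so
$\zeta_k\le(2s^2)^k$. Using $\zeta$ as a test vector for $\lambda_s(0)$, we find
\[
 \lambda_s(\tfrac14)-\lambda_s(0)\le\tfrac14\zeta_k^2=O(s^{4k}).
\]

Let $\delta=s^{4k+2}$, and suppose that $(q,b,t)\in\Lambda_+$ satisfies
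$\norm{(q,b)-u_s}\le2\delta$. Then $q_2>0$, $q_3^2/q_2=1+O(s^{4k})$, and
$b\ge s/4$. In particular $t>0$, and the condition $q-(b^2/t)a\in\cD$ reads
\[
 \frac{b^2}{t}\le q_1-\lambda_{\max}\Bigl(q_2J+\frac{q_3^2}{q_2}
 \varepsilon_0\varepsilon_0^T\Bigr)
 =\lambda_s(\tfrac14)-\lambda_s(0)+O(s^{4k})=O(s^{4k}).
\]
Hence $t\ge c\,s^{2-4k}$. After rescaling $u_s$ to a unit vector, this shows that
\[
 M_\cF(\delta)\ge c\,\delta^{-(2k-1)/(2k+1)}\quad\text{for small }\delta>0 .
\]
By Lemma~\ref{lem:lifts}(a), $\cF$ can be $\alpha$-amenable only if
$1/\alpha-1\ge(2k-1)/(2k+1)$, that is, only if
$\alpha\le\frac12+\frac1{4k}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:amenable} applies to two familiar families of convex bodies: the
convex hulls of finitely many ellipsoids of arbitrary dimensions, and the convex
hulls of joint numerical ranges of three Hermitian matrices of any size. The cone
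over such a body is amenable as soon as it is facially exposed. In the second
family it is then even projectionally exposed, by~\cite[Corollary~6.4]{LRS22}.
Theorem~\ref{thm:example} shows that the corresponding statement fails for four
real symmetric matrices. It also shows that amenability does not pass from a cone
to its dual even when both are nice.

The cones in \eqref{eq:K} are defined by reducible polynomials, and the face at
which amenability fails has dimension four. We do not know whether either feature
is necessary. In particular, we leave open whether every three-dimensional face
of a facially exposed $\Lambda_+^*$ is amenable when $n\ge5$. It would also be
interesting to know whether Theorem~\ref{thm:amenable} extends to products of
forms of degree at most three.

\end{document}
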